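\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{subsection}

\title{A representation of persistence diagrams with optimal\\ two-sided stability beyond the exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{persistence diagram} (PD) is usually mapped into a Hilbert space before it is passed to a learning algorithm. The persistence blocks of Chan, Islambekov, Luchinsky and Sanders give such a map that is stable in the Wasserstein distance $W_{1/2}$, uniformly in the number of points. We ask how far the exponent $1/2$ can be raised if the map must also keep distant diagrams apart. For every $1/2<q<1$, we use Blaschke products to construct an explicit Hilbert space valued map $F_q$ on finite PDs such that
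\[
c\,W_{2q}(D,D_0)^q\le \|F_q(D)-F_q(D_0)\|\le C_q\,W_1(D,D_0)^q\le C_q\,W_q(D,D_0).
\]
The constants depend neither on the number of points nor on their location. The index $2q$ is optimal: no Hilbert space valued map that is Lipschitz for $W_q$ has a uniformly continuous inverse in $W_s$ with $s<2q$. If the map is a sum over the points of the diagram, the same failure occurs for every $s<1+q$. It follows that, for $1/2<q<1$, the least Hilbert space distortion of $W_1^q$ on diagrams with at most $N$ points has order $N^{q-1/2}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Persistent homology summarizes the shape of a data set by a \emph{persistence diagram} (PD), a multiset of points in the plane that record the birth and the persistence of topological features \cite{EH}. Diagrams are compared by the Wasserstein distances $W_s$, which measure the cost of an optimal matching. Since many learning methods need an inner product, one often replaces a diagram $D$ by a vector $F(D)$ in a Hilbert space. Two guarantees are then desirable. \emph{Stability} says that close diagrams have close vectors, and \emph{inverse stability} says that close vectors come from close diagrams. A diagram may have thousands of points, so we want both guarantees to be independent of their number.

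Chan, Islambekov, Luchinsky and Sanders \cite{CILS} represent $D$ by a \emph{persistence block}, a sum of characteristic functions of squares centered at its points. For diagrams in a fixed rectangle and a Lipschitz side length, they show that this map is Lipschitz with respect to $W_{1/2}$, with a constant that does not involve the number of points \cite[Theorem 3.5]{CILS}. Here $W_q$, for $q\le1$, is the least sum of the $q$-th powers of the displacements in a matching. On a bounded rectangle, stability in $W_q$ becomes stronger as $q$ increases. This leads to the question that we study: how much inverse stability is compatible with stability in $W_q$ when $q>1/2$?

We answer this question for every $1/2<q<1$. We regard the points of $D$ as the zeros of a Blaschke product on the upper half-plane, and we let $F_q(D)$ record how the phase and the modulus of this product vary across the plane. Our main result, Theorem \ref{main}, states that
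\[
c\,W_{2q}(D,D_0)^q\le \|F_q(D)-F_q(D_0)\|\le C_q\,W_1(D,D_0)^q
\]
for all finite diagrams. The upper bound implies stability in $W_q$, and on a bounded rectangle also in $W_{1/2}$. Two families of examples show the limits of such estimates. For an arbitrary Hilbert space valued map that is stable in $W_q$, uniform inverse stability in $W_s$ fails when $s<2q$. For an \emph{additive} map $\Phi(D)=\sum_{z\in D}\phi(z)$, which is the form of persistence blocks and persistence images, it fails in the larger range $s<1+q$. Thus the optimal index is $2q$, and it cannot be reached by any choice of the functions placed at the points.

Section \ref{sec:related} compares these results with earlier ones. Section \ref{sec:theory} defines $F_q$, proves the two estimates, and determines how many coordinates are needed to retain them down to a small resolution. Section \ref{sec:examples} contains the examples, and Section \ref{sec:conclusion} lists some questions that we do not settle.

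\section{Related Work}\label{sec:related}

Most lower bounds for representations of PDs assume that the diagrams have at most $N$ points. The sliced Wasserstein distance is equivalent to $W_1$ up to a factor $O(N^2)$ \cite{CCO}. Bate and Garcia Pulido \cite{BGP} obtain bi-Lipschitz embeddings into Hilbert space, and Mitra and Virk \cite{MV} obtain explicit coarse and uniform embeddings, with bounds that depend on $N$. The recent $\ell^1$-valued embedding TEMPLE \cite{TEMPLE} has a lower bound that loses only logarithmic factors in $N$ and in the scale. When $N$ is unrestricted, neither the bottleneck distance nor $W_s$ with $s>2$ embeds coarsely into a Hilbert space \cite{BW,Wagner}.

Two other recent constructions are close to ours in their aims. Pegoraro's persistence spheres \cite{Peg} are Lipschitz for $W_1$ and satisfy a local H\"older-type inverse bound on compact sets. They are additive, so Theorem \ref{additive} applies to their Hilbert space version. Tchitchek and Tierny \cite{TT} use a space-filling curve to define a Hilbertian distance on normalized diagrams that dominates a multiple of $W_2$, uniformly in $N$. This estimate is one-sided, and the underlying encoding of the plane is discontinuous. We know of no earlier representation with upper and lower bounds of the same power $q>1/2$ that are both independent of $N$.

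A common way to reach a Hilbert space is to embed into $L^1$, by slicing or by multiscale grids \cite{CCO,IT}, and then take the square root of the $L^1$ distance. This method cannot pass the exponent $1/2$. Indeed, it produces maps for which $\|F(D)-F(D_0)\|^2$ satisfies the triangle inequality. If such a map is $q$-H\"older for $W_1$, then moving from $D$ to $D_0$ in $k$ equal steps gives $\|F(D)-F(D_0)\|^2=O(k^{1-2q})$, so $F$ is constant when $q>1/2$.

Several ingredients of our construction have precedents. Di Fabio and Ferri \cite{DF} encode a diagram by the roots of a complex polynomial, and Fanning and Aktas \cite{FA} build kernels from circle-valued characters of diagrams. The closest analytic result is due to Bourgain, Brezis and Mironescu \cite{BBM}, who bound the length of a minimal connection between the singularities of a circle-valued map by its squared $H^{1/2}$ seminorm. Claim 1 in the proof of Lemma \ref{lower} is a weighted form of their extension argument. Their matching cost is linear in the distance, whereas ours is strictly convex. To handle this, we stop the extension at a scale determined by the optimal matching and use the modulus of the Blaschke product below that scale. Bounds for a convex transport cost through a single test function also occur in Rio's inequality; see Bo{\l}botowski and Bouchitt\'e \cite{BB}.

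\section{Theory}\label{sec:theory}

Throughout the rest of the paper we fix $1/2<q<1$ and put $p=2q$, so that $1<p<2$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\subsection{Blaschke Representation}

We identify a feature with the complex number whose real part is its birth and whose imaginary part is its persistence. A diagram is then a finite multiset in $\Hp=\{z:\im z>0\}$. Let $P$ be the set of all diagrams. For a rectangle $\Omega=[0,\alpha]\times[0,\beta]$ with $\alpha,\beta>0$, we follow \cite{CILS} in writing $P(\Omega)$ for the diagrams in $\Omega$, and $P_N(\Omega)$ for those among them with at most $N$ points.

A \emph{matching} of $D$ and $D_0$ is a finite list of pairs $(x_j,y_j)$ in $\Hp\cup\R$ such that the nonreal $x_j$ enumerate $D$ and the nonreal $y_j$ enumerate $D_0$. For $s>0$, let $T_s(D,D_0)$ be the minimum of $\sum_j|x_j-y_j|^s$ over all matchings, and put
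\[
W_s=T_s^{1/s}\quad\text{if } s\ge1,\qquad W_s=T_s\quad\text{if } s\le 1.
\]
These are the distances of \cite{CILS}, except that we use the Euclidean norm, which changes them by bounded factors. We have $W_s\le W_p\le W_1$ for $s\ge p$, and
\begin{equation}\label{compare}
W_1^q\le W_q\ \text{ on } P,\qquad W_q\le(\operatorname{diam}\Omega)^{q-1/2}\,W_{1/2}\ \text{ on } P(\Omega).
\end{equation}

For $D\in P$, define
\[
B_D(z)=\prod_{a\in D}\frac{z-a}{z-\bar a},\qquad R_D(z,w)=\frac{B_D(z)}{B_D(w)}.
\]
Let $dA$ be area measure on $\C$, and equip $\C\times\C$ with the measure
\[
d\mu(z,w)=|z-w|^{p-4}\,dA(z)\,dA(w).
\]
The \emph{Blaschke representation} of $D$ is the pair of functions
\begin{equation}\label{defF}
F_q(D)=\left(\frac{R_D(z,w)}{|R_D(z,w)|}-1,\ \ \frac{|R_D(z,w)|^{it}-1}{t}\right),\qquad 0<t<1.
\end{equation}
We measure it in the norm of the Hilbert space $\mathcal H=L^2(d\mu)\oplus L^2(d\mu\,dt)$. Since $F_q(\emptyset)=0$, the finiteness of this norm will follow from Theorem \ref{main}.

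To describe distances in $\mathcal H$, let $\Psi(x)=\sqrt{1+x^2}-1$. This function is even and convex, and it satisfies
\begin{equation}\label{psi}
\tfrac13\min\{|x|,x^2\}\le\Psi(x)\le\min\{|x|,x^2\},\qquad |x|\le1+\Psi(x).
\end{equation}
For a nonzero rational function $b$, we write $g=b/|b|$ and $h=\log|b|$, and we define its \emph{energy} by
\[
\En(b)=\int_{\C\times\C}\Big(|g(z)-g(w)|^2+\Psi\big(h(z)-h(w)\big)\Big)\,d\mu(z,w).
\]

\begin{lemma}\label{norm}
For $D,D_0\in P$ and $b=B_D/B_{D_0}$, we have
\[
c\,\En(b)\le\|F_q(D)-F_q(D_0)\|^2\le C\,\En(b).
\]
\end{lemma}

\begin{proof}
The first component of $F_q(D)-F_q(D_0)$ has modulus $|g(z)-g(w)|$. The second has modulus $|e^{itx}-1|/t$, where $x=h(z)-h(w)$. The integral
\[
\int_0^1\frac{|e^{itx}-1|^2}{t^2}\,dt=|x|\int_0^{|x|}\frac{4\sin^2(v/2)}{v^2}\,dv
\]
lies between two absolute multiples of $\min\{|x|,x^2\}$, so the lemma follows from \eqref{psi}.
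\end{proof}

\subsection{Stability and Inverse Stability}

In this subsection we estimate the energy of a function of the form
\begin{equation}\label{rational}
b(z)=\prod_{j=1}^m\frac{z-x_j}{z-y_j},\qquad x_j,y_j\in\C,
\end{equation}
in terms of the lengths $|x_j-y_j|$. The upper estimate is a consequence of convexity.

\begin{lemma}\label{upper}
There is a finite constant $K_p$, depending only on $p$, such that every function \eqref{rational} satisfies
\[
\En(b)\le 7K_p\Big(\sum_{j=1}^m|x_j-y_j|\Big)^p .
\]
\end{lemma}

\begin{proof}
Let $L=\sum_j|x_j-y_j|$, which we may assume to be positive. Off the segments $[x_j,y_j]$ we have $b=e^{\lambda}$, where
\[
\lambda(z)=\sum_{j=1}^m\int_{[x_j,y_j]}\frac{d\zeta}{z-\zeta}.
\]
Put $x=|\lambda(z)-\lambda(w)|$. Then $|g(z)-g(w)|^2\le\min\{4,x^2\}\le6\Psi(x)$ and $\Psi(h(z)-h(w))\le\Psi(x)$. Let $\sigma$ be the sum of the arclength measures of the segments, divided by $L$. This is a probability measure, and Jensen's inequality gives
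\[
\Psi(x)\le\int\Psi\Big(L\Big|\frac1{z-\zeta}-\frac1{w-\zeta}\Big|\Big)\,d\sigma(\zeta).
\]
We integrate with respect to $\mu$ and substitute $z=\zeta+Lz'$, $w=\zeta+Lw'$. The result is $\En(b)\le7K_pL^p$, where
\[
K_p=\int_{\C\times\C}\Psi\Big(\Big|\frac1z-\frac1w\Big|\Big)\,d\mu(z,w).
\]

It remains to check that $K_p$ is finite. By symmetry we may restrict the integral to $|w|\ge|z|$. With $\rho=|z|$ and $v=|z-w|$, we then have $|1/z-1/w|\le\min\{v/\rho^2,2/\rho\}$. For either $k=1$ or $k=2$, the integral over $w$ is therefore at most
\[
2\pi\int_0^\infty\min\{v/\rho^2,2/\rho\}^k\,v^{p-3}\,dv .
\]
Since $1<p<2$, this is a finite multiple of $\rho^{p-2-k}$. We use $k=1$ when $\rho\le1$ and $k=2$ when $\rho>1$. The remaining integrals $\int_0^1\rho^{p-2}\,d\rho$ and $\int_1^\infty\rho^{p-3}\,d\rho$ both converge.
\end{proof}

For the lower estimate, suppose that $m\ge1$ and that \eqref{rational} is in lowest terms, meaning that $x_i\ne y_j$ for all $i,j$. We number the poles so that
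\[
S=\sum_{j=1}^m|x_j-y_j|^p
\]
is as small as possible, and we define the \emph{local scale} of this pairing by
\[
r(z)=\min_{1\le j\le m}\max\{|z-x_j|,|z-y_j|\}.
\]
The function $r$ is $1$-Lipschitz, it is bounded below by a positive number, and
\begin{equation}\label{ratoms}
r(x_j)\le|x_j-y_j|,\qquad r(y_j)\le|x_j-y_j|.
\end{equation}
The next lemma provides a test function that detects $S$ and is nearly flat wherever the local scale is small.

\begin{lemma}\label{test}
There is a compactly supported Lipschitz function $u:\C\to\R$ such that
\[
\sum_{j=1}^m\big(u(x_j)-u(y_j)\big)\ge S\qquad\text{and}\qquad|\nabla u|\le24\,r^{p-1}\ \text{ almost everywhere.}
\]
\end{lemma}

\begin{proof}
By linear programming duality for the assignment problem, there are real numbers $\varphi_i,\psi_j$ such that $\varphi_i-\psi_j\le|x_i-y_j|^p$ for all $i,j$, with equality when $i=j$. Put
\[
u_0(z)=\min_{1\le k\le m}\big(\psi_k+2^p|z-y_k|^p\big).
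\]
Then $u_0(x_j)\ge\varphi_j$ and $u_0(y_j)\le\psi_j$, so $u_0$ satisfies the first inequality.

Fix $z$. Let $k$ attain the minimum in $u_0(z)$, let $j$ attain the minimum in $r=r(z)$, and put $d=|z-y_k|$. We have
\[
\psi_k+(2d)^p\le\psi_j+(2r)^p,\qquad
\psi_j\le\varphi_j\le\psi_k+|x_j-y_k|^p\le\psi_k+(r+d)^p .
\]
Hence $(2d)^p\le(2r)^p+(r+d)^p\le(3r+d)^p$, that is, $d\le3r$. If $u_0$ is differentiable at $z$, its gradient equals that of the $k$-th function in the minimum. Thus $|\nabla u_0(z)|=p\,2^pd^{p-1}\le24\,r^{p-1}$.

Finally, let $M$ be the largest value of $u_0$ at the points $x_j,y_j$. Since $u_0$ is locally Lipschitz and tends to infinity with $|z|$, the function $u=\min\{u_0,M\}-M$ has all the required properties.
\end{proof}

\begin{lemma}\label{lower}
With $b$ and $S$ as above, we have $S\le C\,\En(b)$.
\end{lemma}

\begin{proof}
Write $\nabla^\perp=(-\partial_2,\partial_1)$, and let $J=\im(\bar g\nabla g)$ be the gradient of any local branch of $\arg b$. The Cauchy--Riemann equations give $J=\nabla^\perp h$. Also, $\Delta h=2\pi\sum_j(\delta_{x_j}-\delta_{y_j})$. For the function $u$ of Lemma \ref{test}, we obtain
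\begin{equation}\label{start}
2\pi S\le-\int_\C\nabla u\cdot\nabla h\,dA=-\int_\C\nabla^\perp u\cdot J\,dA .
\end{equation}

We now smooth $g$ at a small multiple of the local scale. Fix a smooth radial probability density $\kappa$ supported in the unit disc, and put $\kappa_t(z)=t^{-2}\kappa(z/t)$. Let $0<\eta\le1/8$ be a number to be chosen at the end. No constant $C$ below depends on $\eta$. Define
\[
\tau(z)=\eta\,r(z),\qquad G(z,t)=(\kappa_t*g)(z),\qquad \tilde g(z)=G(z,\tau(z)),\qquad \tilde J=\im\big(\overline{\tilde g}\,\nabla\tilde g\big).
\]
The first derivatives of $\kappa_t(z)$ in $z$ and $t$ are bounded by $Ct^{-3}$ and have integral zero over $\C$. Consequently $|G|\le1$, $|\nabla_{z,t}G|\le C/t$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{gradG}
|\nabla_{z,t}G(z,t)|^2\le Ct^{-4}\int_{|w-z|<t}|g(w)-g(z)|^2\,dA(w).
\end{equation}
We estimate the contributions of $\tilde J$ and $J-\tilde J$ to \eqref{start} separately.

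\medskip\noindent\textit{Claim 1.} We have
\[
\Big|\int_\C\nabla^\perp u\cdot\tilde J\,dA\Big|\le C\eta^{1-p}\,\En(b).
\]

\noindent\textit{Proof of Claim 1.} For $t\ge0$, put
\[
U(z,t)=\int_\C u(z+t\xi)\,\kappa(\xi)\,dA(\xi),\qquad \tilde G(z,t)=G\big(z,t+\tau(z)\big).
\]
These are Lipschitz extensions of $u$ and $\tilde g$, and $U$ has compact support in each slab $0\le t\le T$. Let $I(t)$ be the integral of the $2$-form $dU\wedge\im(\overline{\tilde G}\,d\tilde G)$ over $\C\times\{t\}$. Then $I(0)$ is the integral in the claim, and Stokes' theorem yields
\[
|I(0)|\le|I(T)|+C\int_0^T\!\!\int_\C|\nabla_{z,t}U|\,|\nabla_{z,t}\tilde G|^2\,dA\,dt .
\]
To justify this for Lipschitz data, replace $u$ and $\tau$ by their mollifications. Their gradients converge boundedly almost everywhere, so the inequality passes to the limit.

We have $|I(T)|\le C\,T^{-1}\|\nabla u\|_{L^1}$, which tends to zero as $T\to\infty$. Since $r$ is $1$-Lipschitz, Lemma \ref{test} gives
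\[
|\nabla_{z,t}U(z,t)|\le C\,(r(z)+t)^{p-1}\le C\eta^{1-p}\,(t+\tau(z))^{p-1}.
\]
Moreover, $|\nabla_{z,t}\tilde G(z,t)|\le2\,|(\nabla_{z,t}G)(z,t+\tau(z))|$. Taking $t+\tau(z)$ as the new variable and using \eqref{gradG}, we find
\begin{align*}
|I(0)|&\le C\eta^{1-p}\int_\C\int_0^\infty t^{p-1}\,|\nabla_{z,t}G(z,t)|^2\,dt\,dA(z)\\
&\le C\eta^{1-p}\int_\C\int_\C|g(z)-g(w)|^2\int_{|z-w|}^\infty t^{p-5}\,dt\,dA(w)\,dA(z)
\ \le\ C\eta^{1-p}\,\En(b),
\end{align*}
which proves Claim 1.

\medskip
Let $Z$ be the multiset of the $2m$ zeros and poles of $b$. For $z\notin Z$, let $Q_z$ be the open disc with center $z$ and radius $4\tau(z)$, and put
\[
\Sigma(z)=\sum_{a\in Z\cap Q_z}\frac1{|z-a|},\qquad
\omega(z)=\frac1{\operatorname{Area}(Q_z)}\int_{Q_z}|h(w)-h(z)|\,dA(w).
\]

\noindent\textit{Claim 2.} For almost every $z$, we have
\[
|J(z)-\tilde J(z)|\le C\,\Sigma(z)+C\,\frac{\Psi(\omega(z))}{\tau(z)}.
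\]

\noindent\textit{Proof of Claim 2.} Fix a point $z\notin Z$ at which $\tau$ is differentiable, and put $t=\tau(z)$, $\omega=\omega(z)$ and $\Sigma=\Sigma(z)$. Because $\kappa$ is radial, the divergence theorem gives
\[
\nabla(\kappa_t*\log|\cdot|)(x)=\frac{x}{|x|^2}\int_{|\xi|<|x|}\kappa_t(\xi)\,dA(\xi).
\]
This differs from $\nabla\log|x|$ by at most $1/|x|$, and the two agree when $|x|\ge t$. Summing over $Z$, we get $|\nabla h(z)-\nabla(\kappa_t*h)(z)|\le\Sigma$. Since $\nabla\kappa_t$ has integral zero, we also have $|\nabla(\kappa_t*h)(z)|\le C\omega/t$. Together with $|\tilde J(z)|\le C/t$, these estimates yield
\begin{equation}\label{crude}
|J(z)-\tilde J(z)|\le\Sigma+C\,\frac{1+\omega}{t}.
\end{equation}
If $Q_z$ meets $Z$, then $1/t\le4\Sigma$, and the claim follows from \eqref{crude} and $\omega\le1+\Psi(\omega)$. If $\omega\ge1$, then $1+\omega\le6\Psi(\omega)$, and the claim again follows from \eqref{crude}.

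In the remaining case, $Q_z$ contains no zero or pole and $\omega<1$. Multiplying $g$ by a unimodular constant changes neither $J$ nor $\tilde J$, so we may write $g=e^{i\theta}$ on $Q_z$ with $\theta$ harmonic and $\theta(z)=0$. The interior gradient estimate for the harmonic function $h-h(z)$ shows that, on the disc with center $z$ and radius $2t$,
\begin{equation}\label{harm}
|\nabla\theta|=|\nabla h|\le C\omega/t,\qquad\text{and hence}\qquad|\theta|\le C\omega .
\end{equation}
For $|\xi|\le1$ and $z'$ near $z$, put $\theta_\xi(z')=\theta(z'+\tau(z')\xi)$. By the definition of $\tilde g$ and the mean value property,
\[
\tilde g(z')=\int e^{i\theta_\xi(z')}\kappa(\xi)\,dA(\xi),\qquad
\theta(z')=\int\theta_\xi(z')\,\kappa(\xi)\,dA(\xi).
\]
Differentiating both identities at $z$ gives
\[
\nabla\tilde g(z)-iJ(z)=i\int\big(e^{i\theta_\xi(z)}-1\big)\,\nabla\theta_\xi(z)\,\kappa(\xi)\,dA(\xi).
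\]
By \eqref{harm} and $|\nabla\tau|\le1$, the right side has norm at most $C\omega^2/t$. Likewise $|\tilde g(z)-1|\le C\omega$ and $|J(z)|\le C\omega/t$. The identity
\[
\tilde J-J=\im\big(\overline{\tilde g}\,(\nabla\tilde g-iJ)\big)+(\re\tilde g-1)\,J
\]
now shows that $|J(z)-\tilde J(z)|\le C\omega^2/t$. Since $\omega^2\le3\Psi(\omega)$, Claim 2 is proved.

\medskip
We integrate the two terms of Claim 2 against $r^{p-1}$. If $a\in Z\cap Q_z$, then $|z-a|<4\eta r(z)\le r(z)/2$. Therefore $r(z)\le2r(a)$ and $|z-a|<8\eta r(a)$. By \eqref{ratoms},
\begin{equation}\label{near}
\int_\C r^{p-1}\,\Sigma\,dA\le\sum_{a\in Z}(2r(a))^{p-1}\int_{|z-a|<8\eta r(a)}\frac{dA(z)}{|z-a|}
\le C\eta\sum_{a\in Z}r(a)^p\le C\eta S .
\end{equation}
For the second term, we use Jensen's inequality and the bound $\tau(z)^{p-4}\le64\,|z-w|^{p-4}$ for $w\in Q_z$:
\begin{equation}\label{far}
\int_\C r^{p-1}\frac{\Psi(\omega)}{\tau}\,dA
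\le C\eta^{1-p}\int_\C\tau(z)^{p-4}\int_{Q_z}\Psi\big(h(w)-h(z)\big)\,dA(w)\,dA(z)\le C\eta^{1-p}\,\En(b).
\end{equation}
Combining \eqref{start}, the two claims, the bound $|\nabla u|\le24r^{p-1}$, \eqref{near} and \eqref{far}, we arrive at
\[
2\pi S\le C\eta\,S+C\eta^{-1}\,\En(b).
\]
We finish the proof by choosing $\eta\le 1/8$ so that $C\eta\le\pi$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $1/2<q<1$. The Blaschke representation $F_q$ maps $P$ into $\mathcal H$, and
\begin{equation}\label{sandwich}
c_0\,W_{2q}(D,D_0)^q\le\|F_q(D)-F_q(D_0)\|\le C_q\,W_1(D,D_0)^q
\end{equation}
for all $D,D_0\in P$. Here $c_0>0$ is an absolute constant and $C_q$ depends only on $q$.
\end{theorem}

\begin{proof}
Let $b=B_D/B_{D_0}$. For real $a$, the factor $(z-a)/(z-\bar a)$ equals $1$. Hence, for any matching $(x_j,y_j)$ of $D$ and $D_0$,
\[
b(z)=\prod_j\frac{z-x_j}{z-y_j}\cdot\frac{z-\bar y_j}{z-\bar x_j}.
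\]
Lemma \ref{upper} gives $\En(b)\le7K_p\,(2W_1(D,D_0))^p$, and the upper bound follows from Lemma \ref{norm}. Taking $D_0=\emptyset$ shows that $F_q(D)\in\mathcal H$.

For the lower bound, assume that $D\ne D_0$, and delete the common points of the two diagrams, counted with multiplicity. This leaves $b$ unchanged. It does not decrease $T_p$, because deleted points can be matched to themselves. Now $b$ has the zeros $D\cup\overline{D_0}$ and the poles $D_0\cup\overline D$, with no cancellation. Take an optimal pairing of zeros with poles, with cost $S$ as in Lemma \ref{lower}. Keep the pairs that lie in $\Hp$, and discard the pairs that lie in the lower half-plane. In each remaining pair, replace the lower endpoint by the point where the segment crosses $\R$. The result is a matching of $D$ and $D_0$, and no length has increased. Therefore
\[
W_p(D,D_0)^p\le S\le C\,\En(b)\le C\,\|F_q(D)-F_q(D_0)\|^2
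\]
by Lemmas \ref{lower} and \ref{norm}. Since $p=2q$, this is the lower bound.
\end{proof}

By \eqref{compare}, the map $F_q$ is Lipschitz for $W_q$. On $P(\Omega)$ it is also Lipschitz for $W_{1/2}$, which is the type of stability proved for persistence blocks in \cite{CILS}. The lower bound remains true with any $W_s$, $s\ge2q$, or with the bottleneck distance, in place of $W_{2q}$.

\subsection{Vectorization}

We next ask how many real coordinates are needed to retain \eqref{sandwich} for diagrams with at most $N$ points that are at least $\epsilon$ apart. We use three standard results. By the Johnson--Lindenstrauss lemma \cite{JL}, a set of $k\ge2$ points in a Hilbert space admits a $1$-Lipschitz map into $\R^n$, with $n\le C\log k$, that shrinks no distance by more than a factor $2$. By Kirszbraun's theorem \cite[Chapter 1]{BL}, this map has a $1$-Lipschitz extension to the whole space. The Efron--Stein inequality \cite[Chapter 3]{BLM} bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. It extends to $\R^n$-valued functions by summing over the coordinates.

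\begin{theorem}\label{vector}
Let $1/2<q<1$, $N\ge1$ and $0<\epsilon\le1$. For constants $0<M_1\le M_2$, consider maps $V:P_N(\Omega)\to\R^n$ such that
\begin{align}
\|V(D)-V(D_0)\|_2&\le M_2\,W_1(D,D_0)^q&&\text{for all } D,D_0,\label{v1}\\
\|V(D)-V(D_0)\|_2&\ge M_1\,W_{2q}(D,D_0)^q&&\text{whenever } W_{2q}(D,D_0)\ge\epsilon.\label{v2}
\end{align}
\begin{enumerate}
\item[(1)] Such a map exists with $M_1=c_0/8$, $M_2=C_q$ and $n\le KN\log(2N/\epsilon)$, where $K$ depends only on $q$ and $\Omega$.
\item[(2)] If $\epsilon\le N^{-2}\min\{(\alpha/64)^2,\beta,1/2\}$, then every such map has $n\ge K'N\log(1/\epsilon)$, where $K'>0$ depends only on $M_2/M_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For Statement (1), choose $0<\eta\le1/4$, depending only on $q$, with $2C_q\eta^q\le c_0/8$. Take a finite grid in $\Omega\cap\Hp$ that comes within $\eta\epsilon/N$ of every point of $\Omega$ and has $O((N/\epsilon)^2)$ points. Let $\mathcal N$ be the set of diagrams in $P_N(\Omega)$ supported on the grid, so that $\log|\mathcal N|=O(N\log(2N/\epsilon))$. The implied constants depend on $q$ and $\Omega$. Apply the Johnson--Lindenstrauss lemma to $F_q(\mathcal N)$, extend the resulting map to a $1$-Lipschitz map $\Pi:\mathcal H\to\R^n$, and put $V=\Pi\circ F_q$. Then \eqref{v1} holds.

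Suppose that $W=W_p(D,D_0)\ge\epsilon$. Choose $D',D_0'\in\mathcal N$ within $W_1$-distance $\eta\epsilon$ of $D,D_0$, respectively. Then $W_p(D',D_0')\ge W/2$, and so
\[
\|V(D)-V(D_0)\|_2\ge\frac{c_0}{2}\Big(\frac W2\Big)^q-2C_q(\eta\epsilon)^q\ge\frac{c_0}{8}\,W^q .
\]

For Statement (2), put $k=\lfloor\alpha/(2N\epsilon)\rfloor$. The assumption on $\epsilon$ gives $k\ge16\epsilon^{-1/2}$. Divide the points $(2j\epsilon,\epsilon)\in\Omega$, $0\le j<Nk$, into $N$ groups of size $k$. A word $x\in\{1,\dots,k\}^N$ selects one point from each group and thus defines a diagram $D_x$. If $x$ and $y$ differ in $d$ places, then
\[
W_1(D_x,D_y)\le2d\epsilon,\qquad T_p(D_x,D_y)\ge d\epsilon^p .
\]
For a uniformly random word, \eqref{v1} and the Efron--Stein inequality bound the variance of $V(D_x)$ by $\frac12NM_2^2(2\epsilon)^p$. Hence at least $k^N/2$ words are mapped into one ball of radius $2M_2\sqrt N\epsilon^q$.

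By the usual volume argument, this ball can be covered by $\Lambda^n$ sets of diameter less than $M_1\sqrt{N/2}\,\epsilon^q$, where $\Lambda\ge2$ depends only on $M_2/M_1$. By \eqref{v2}, two words mapped into the same set differ in fewer than $N/2$ places. Each set therefore receives at most $2^Nk^{N/2}$ words. It follows that
\[
\Lambda^n\ge2^{-N-1}k^{N/2}\ge(k/16)^{N/2}\ge\epsilon^{-N/4},
\]
and we take logarithms.
\end{proof}

In the range of Statement (2), both bounds have order $N\log(1/\epsilon)$. Statement (1) is an existence result, and we make no claim about the cost of evaluating $\Pi$.

\section{Examples}\label{sec:examples}

In this section we construct pairs of distant diagrams that a given stable map nearly identifies. We say that a Hilbert space valued map $F$ on $P(\Omega)$ \emph{controls} $W_s$ if $\|F(D_k)-F(D_k')\|\to0$ implies $W_s(D_k,D_k')\to0$ for all sequences in $P(\Omega)$. Equivalently, $F$ is injective and its inverse is uniformly continuous in $W_s$. We fix a closed square $Q\subset\Omega\cap\Hp$ with sides parallel to the axes and side length $a$.

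\subsection{Cubes of diagrams}

The first example is an application of Enflo's inequality \cite{Enflo}. If $f$ maps $\{-1,1\}^N$ into a Hilbert space, $\varepsilon$ is uniformly random, and $\varepsilon^{(j)}$ is obtained from $\varepsilon$ by changing its $j$-th sign, then
\begin{equation}\label{enflo}
\mathbb E\|f(\varepsilon)-f(-\varepsilon)\|^2\le\sum_{j=1}^N\mathbb E\|f(\varepsilon)-f(\varepsilon^{(j)})\|^2 .
\end{equation}

\begin{theorem}\label{threshold}
Let $1/2<q<1$ and $s>0$. There is a Hilbert space valued map on $P(\Omega)$ that is Lipschitz for $W_q$ and controls $W_s$ if and only if $s\ge2q$. The same holds with ``$q$-H\"older for $W_1$'' in place of ``Lipschitz for $W_q$''.
\end{theorem}

\begin{proof}
If $s\ge2q$, then $F_q$ has all the stated properties. By \eqref{compare}, it remains to consider $s<2q$ and a map $F$ with $\|F(D)-F(D_0)\|\le M\,W_q(D,D_0)$.

Suppose that $N\ell^2$ is sufficiently small in terms of $Q$. In a square grid of mesh $\ell$ in $Q$, choose $N$ disjoint pairs $z_j^{1},z_j^{-1}$ of adjacent points, and put $D_\varepsilon=\{z_j^{\varepsilon_j}:1\le j\le N\}$. Changing one sign moves one point by $\ell$. On the other hand, each point of $D_\varepsilon$ is at distance at least $\ell$ from $D_{-\varepsilon}\cup\R$. By \eqref{enflo}, some $\varepsilon$ satisfies
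\begin{equation}\label{cube}
\|F(D_\varepsilon)-F(D_{-\varepsilon})\|\le M\sqrt N\,\ell^q,\qquad T_v(D_\varepsilon,D_{-\varepsilon})\ge N\ell^v\ \text{ for all } v>0 .
\end{equation}
Choose $s<\gamma<2q$ and $N=\lceil\ell^{-\gamma}\rceil$, and let $\ell\to0$. Then $N\ell^2\to0$, the distance between the images tends to zero, and $T_s(D_\varepsilon,D_{-\varepsilon})$ tends to infinity.
\end{proof}

The same example shows that $F_q$ has the optimal dependence on the number of points. For a metric space $X$, let $c_2(X)$ be the infimum of $\operatorname{Lip}(F)\operatorname{Lip}(F^{-1})$ over all embeddings $F$ of $X$ into a Hilbert space.

\begin{corollary}
Let $1/2<q<1$. There is a constant $C_q'$, depending only on $q$, such that for every $N\ge1$,
\[
N^{q-1/2}\le c_2\big(P_N(\Omega),W_1^q\big)\le C_q'\,N^{q-1/2},\qquad
\sqrt N\le c_2\big(P_N(\Omega),W_q\big)\le C_q'\sqrt N .
\]
The single map $F_q$ achieves both upper bounds for all $N$.
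\end{corollary}

\begin{proof}
An optimal matching needs at most $2N$ pairs. H\"older's inequality therefore gives $W_1^q\le(2N)^{q-1/2}W_{2q}^q$ and $W_q\le(2N)^{1/2}W_{2q}^q$ on $P_N(\Omega)$. The upper bounds follow from \eqref{sandwich} and \eqref{compare}. For the lower bounds, fix $N$, take $\ell$ small, and apply \eqref{cube} with $v=1$ and $v=q$. That construction uses only diagrams with $N$ points.
\end{proof}

\subsection{Interlocking combs}

We now consider an additive map $\Phi(D)=\sum_{z\in D}\phi(z)$ from $P(\Omega)$ into a Hilbert space. Suppose that $\Phi$ is $M$-Lipschitz for $W_q$, where $M>0$. Then
\begin{equation}\label{holder}
\|\phi(z)-\phi(w)\|\le M|z-w|^q\qquad\text{for } z,w\in\Omega\cap\Hp .
\end{equation}
We extend $\Phi$ linearly to finitely supported real measures. The following lemma shows that, because $q>1/2$, such a map cannot distinguish integer multiplicities from real ones on a connected set. Its proof is a standard randomized rounding argument. For approximation by integer combinations in general, see the survey \cite{BS}.

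\begin{lemma}\label{round}
Let $K\subset Q$ be a connected finite union of segments, and let $\sigma$ be a finitely supported real measure on $K$ whose total mass is an integer. For every $\epsilon>0$, there is a finitely supported signed measure $\nu$ on $K$ with integer masses such that $\nu(K)=\sigma(K)$ and $\|\Phi(\nu)-\Phi(\sigma)\|<\epsilon$.
\end{lemma}

\begin{proof}
Join the atoms of $\sigma$ to a fixed point by polygonal paths in $K$. This expresses $\sigma$ as an integer multiple of one point mass plus finitely many terms $\theta(\delta_w-\delta_z)$, where $0\le\theta\le1$ and $[z,w]\subset K$. It suffices to approximate each such term.

Divide $[z,w]$ into $k$ equal parts by points $z=z_0,\dots,z_k=w$. Let $\xi_1,\dots,\xi_k$ be independent $\{0,1\}$-valued random variables with mean $\theta$, and put $\nu=\sum_i\xi_i(\delta_{z_i}-\delta_{z_{i-1}})$. This measure has integer masses and total mass zero. By independence and \eqref{holder},
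\[
\mathbb E\big\|\Phi(\nu)-\theta(\phi(w)-\phi(z))\big\|^2\le M^2|z-w|^{2q}\,k^{1-2q},
\]
which tends to zero as $k\to\infty$.
\end{proof}

\begin{theorem}\label{additive}
Let $1/2<q<1$ and $0<s<1+q$. No additive Hilbert space valued map on $P(\Omega)$ is Lipschitz for $W_q$ and controls $W_s$. In particular, no additive map satisfies \eqref{sandwich}, whatever the positive constants.
\end{theorem}

\begin{proof}
Let $\Phi$ be as above. Take a large integer $k$ such that $\ell=a/(3k)$ is less than the distance from $Q$ to $\R$. Use coordinates with origin at the lower left corner of $Q$. For $0\le i,j<k$, consider the pair of points
\[
\big(2i\ell,\,(3j+1)\ell\big),\qquad\big((2i+1)\ell,\,(3j+1)\ell\big).
\]
Label one of them $z_{ij}^+$ and the other $z_{ij}^-$. If the labels are chosen uniformly and independently, then \eqref{holder} bounds the mean square of the following sum by $M^2k^2\ell^{2q}$. We can therefore fix labels such that
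\begin{equation}\label{signs}
\Big\|\sum_{i,j}\big(\phi(z_{ij}^+)-\phi(z_{ij}^-)\big)\Big\|\le Mk\ell^q .
\end{equation}

Let $K_j^+$ be the comb consisting of the segment $[0,2k\ell]\times\{(3j+2)\ell\}$ and the vertical segments that join it to the points $z_{ij}^+$, $0\le i<k$. Similarly, let $K_j^-$ consist of $[0,2k\ell]\times\{3j\ell\}$ and the vertical segments that join it to the points $z_{ij}^-$. Each comb is connected. The sets $K^+=\bigcup_jK_j^+$ and $K^-=\bigcup_jK_j^-$ are at distance at least $\ell$ from each other and from $\R$.

Let $m$ be a positive integer. The measure $\frac mk\sum_i\delta_{z_{ij}^\pm}$ on $K_j^\pm$ has total mass $m$, so Lemma \ref{round} approximates it by an integer measure $\nu_j^\pm$ on the same comb with the same total mass. Put $\nu=\sum_j(\nu_j^+-\nu_j^-)$, and let $D$ and $D_0$ be the positive and negative parts of $\nu$, regarded as diagrams. If the approximations are close enough, \eqref{signs} gives
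\[
\|\Phi(D)-\Phi(D_0)\|\le2Mm\ell^q .
\]
Since $\nu(K^+)=mk$, every matching sends at least $mk$ points of $D$ from $K^+$ to $K^-\cup\R$. Hence
\[
T_s(D,D_0)\ge mk\ell^s=\frac a3\,m\ell^{s-1}.
\]
Choose $\max\{0,s-1\}<\gamma<q$ and $m=\lceil\ell^{-\gamma}\rceil$, and let $k\to\infty$. The first bound tends to zero and the second to infinity, so $\Phi$ does not control $W_s$. The last assertion follows because $2q<1+q$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

The stability exponent $1/2$ of persistence blocks can be raised to any $q<1$ by a representation that also has a lower bound of the same power, uniformly in the number of points. For $1/2<q<1$, the smallest Wasserstein index that such a representation can control is exactly $2q$. The Blaschke representation attains this index, and no additive representation does.

The two sides of \eqref{sandwich} involve different Wasserstein distances, so our result does not give a coarse embedding of $(P,W_s)$ for any single $s$. We have also not treated the endpoints $q=1/2$ and $q=1$, where the constant $K_p$ of Lemma \ref{upper} is infinite. Finally, each value of \eqref{defF} can be computed in time linear in the number of points. It would be useful to know whether an explicit sample of these values achieves the dimension in Theorem \ref{vector}, and how such a sample performs in learning tasks.

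\end{document}
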